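# Sharp Sparsity Thresholds and Exact Confidence Intervals in High-Dimensional Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the number $K$ of levels in a composite quantile regression affects only a constant in the asymptotic variance. We prove that in high dimensions it determines the optimal rate of inference. Suppose that $K$ equally spaced conditional quantiles of the response share an $s$-sparse slope in $\mathbb R^p$. We construct a confidence interval for one coefficient that is valid in finite samples, with no further condition on the design or the noise. Under standard regularity conditions its length is of order
$$n^{-1/2}+\frac{s\log p}{n}+\frac1{\sqrt K}\Big(\frac{s\log p}{n}\Big)^{3/4}.$$
We prove a matching lower bound, so root-$n$ inference is possible exactly when $s\log p\lesssim\min\{(nK^2)^{1/3},\sqrt n\}$. A cube-root condition like that of Zhao, Kolar and Liu is therefore necessary for fixed $K$, and order $n^{1/4}$ levels are necessary and sufficient to reach the threshold of Gaussian regression. Below the threshold, with independent errors and $K\to\infty$, the interval also adapts to the Fisher information of the unknown error density. We further obtain the sharp thresholds for smooth conditional densities and for a randomized treatment. In the latter case, adding levels moves the threshold from $n^{1/3}$ all the way to $n$. All upper and lower bounds match without logarithmic gaps.

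## 1 Introduction

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be i.i.d. observations from the model
$$Y_i=X_i^T\beta^*+\epsilon_i,\qquad \mathbb P(\epsilon_i\le b_k^*\mid X_i)=\tau_k:=\frac{k}{K+1},\quad k=1,\dots,K. \tag{1.1}$$
The vector $\beta^*$ has at most $s$ nonzero entries, the $b_k^*$ are unknown, and the target is $\beta_1^*$. These restrictions center the estimating equations of composite quantile regression (Zou and Yuan, 2008). They hold for every $K$ when the errors are continuous and independent of the design. For a given $K$, they leave the conditional law of the error free between the quantiles.

Zhao, Kolar and Liu (2014) used the composite quantile score to de-bias a sparse estimator. For independent errors and a sub-Gaussian design, they proved asymptotic normality when $s=o(n^{1/3}/\log^{5/3}(p\vee n))$. The de-biased Lasso needs only $s=o(\sqrt n/\log p)$, and they suggested that their stronger condition is an unavoidable cost of a non-smooth loss. They took $K=9$, since further levels barely change the variance. This leaves two questions. Is the cube-root barrier real, and does it depend on $K$?

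We answer both. Put $r\asymp\sqrt{s\log(p\vee n)/n}$ and suppose $r\to0$. The optimal length of a confidence interval is of order $n^{-1/2}$ plus the term in Table 1.

| Coverage is required over | Additional length | Root-$n$ length iff $s\log p\lesssim$ |
|---|---|---|
| all laws satisfying (1.1) | $\Delta=r^2+r^{3/2}K^{-1/2}$ | $\min\{(nK^2)^{1/3},\sqrt n\}$ |
| those with $\gamma$-smooth conditional densities, $\gamma\ge1$ | $\Delta_\gamma=r^2+r(r^2/K)^{\gamma/(2\gamma+1)}$ | $\min\{(nK)^{2\gamma/(4\gamma+1)},\sqrt n\}$ |
| those whose first covariate is a randomized treatment | $\Delta_{\mathcal R}=\min\{r^{3/2}K^{-1/2},\,r/K\}$ | $\max\{(nK^2)^{1/3},K^2\}$ |

Table 1: Optimal lengths. The lower bounds assume $p\ge n$ and $2\le s\le p^\zeta$ for a fixed $\zeta<1/2$.

The table has three main consequences.

First, the cube-root barrier is real for fixed $K$. The remainder $r^{3/2}$ of Zhao, Kolar and Liu arises from an empirical process bound, yet every interval that is valid under (1.1) must pay it. This is so even if the design distribution is known and the errors happen to be independent of the design.

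Second, compositing removes the barrier. When $s\log p\lesssim\sqrt n$, root-$n$ inference is possible exactly when $K\gtrsim(s\log p)^{3/2}/\sqrt n$.

Third, there is no such barrier if independence of the errors is assumed, because one may then take $K=\lfloor n^{1/4}\rfloor$. This gives a finite-sample, distribution-free interval. When $s\log p=o(\sqrt n)$, its length can be brought arbitrarily close to the classical likelihood length for a known error density. The precision matrix may be dense.

The lower bounds rest on an explicit perturbation of the conditional distribution function. It preserves all $K$ quantiles and exactly cancels the marginal effect of the first covariate. The upper bounds use the fact that a shift of size $r$ changes the averaged score by $\sqrt{r^2+r/K}$ in $L_2$, whereas it changes each single score by $\sqrt r$.

**Other work on high-dimensional inference.** Cai and Guo (2017) found the optimal length $n^{-1/2}+r^2$ in Gaussian regression, and Xie and Huang (2026) treat general linear functionals. For heteroscedastic quantile regression, Belloni, Chernozhukov and Kato (2019), Giessing and Wang (2023) and Yan, Wang and Zhang (2023) give asymptotic procedures under exact or approximate sparsity of the de-biasing direction. Bradic and Kolar (2017) and Jacobson, Ham and Sherwood (2026) consider inference across levels. Sun and Xia (2025) study minimax inference for quantile treatment effects. We know of no earlier result in which the number of levels enters the optimal rate.

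Several of our tools are borrowed. Inversion of the pivotal quantile score follows Chernozhukov, Hansen and Jansson (2009), and Zhao, Kolar and Liu (2014, Section 8) noted the pivot for the composite score. Restricting nuisance parameters by a preliminary test follows Berger and Boos (1994). Our sequential weights use approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006) and are related to those of Deshpande et al. (2018). Optimal weighting of levels goes back to Koenker (1984), and Zhao and Xiao (2014) studied its limit in fixed dimension. The sparse mixture calculation is standard (Ingster, Tsybakov and Verzelen, 2010), as is the Hermite bound for a hidden direction (Diakonikolas, Kane and Stewart, 2017).

**Organization of this paper.** Section 2 describes the procedures. Section 3 states their properties and the lower bounds, and Section 4 treats randomized designs. Section 5 proves the main results and Section 6 concludes. The appendices contain the remaining proofs.

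**Notations.** Fix $\alpha\in(0,1/3)$, and put $\ell=\log\{(p\vee n)/\alpha\}$ and $r=\sqrt{s\ell/n}$. In asymptotic statements $n\to\infty$, and $p,s,K$ are arbitrary sequences with $r\to0$. We write $\Sigma=\mathbb E XX^T$ and $\widetilde X=(X^T,1)^T$. The first coordinate vector is $e_1$, the upper normal quantile is $z_{\alpha/2}$, and $|\cdot|$ also denotes the length of an interval. Positive constants $c,C$ depend only on $\alpha,\gamma,\zeta$ and the constants $M,L$ introduced below. All $O_P$ and $o_P$ statements are uniform over the stated class of laws.

## 2 Method

### 2.1 Background on Composite Quantile Scores

The procedures take as input $s$, $K$ and a fixed tuning constant $L\ge4$. Assume $n\ge L$. Let $\mathcal D_1$ index the last $\lfloor n/L\rfloor$ observations, and let $\mathcal D_2=\{1,\dots,N\}$ index the others.

For $m\le K$, the *$m$-grid* consists of the indices $\lfloor j(K+1)/(m+1)\rfloor$, $1\le j\le m$. Its levels cut $[0,1]$ into pieces with lengths between $1/(2m+2)$ and $2/(m+1)$. Put $K_0=\min\{K,\lfloor n^{1/4}\rfloor\}$. Let $\mathcal K$ be the set of indices in the $K_0$-grid with $1/L\le\tau_k\le1-1/L$, and write $\operatorname{av}_k$ for the average over $k\in\mathcal K$.

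For weights $a=(a_{ik})$, define
$$\xi_{ik}(\beta,b)=\tau_k-\mathbb 1\{Y_i\le X_i^T\beta+b_k\},\qquad S_a(\beta,b)=\frac1N\sum_{i=1}^N\operatorname{av}_k a_{ik}\,\xi_{ik}(\beta,b).$$
Given the design, the true scores $\xi_{ik}^*=\xi_{ik}(\beta^*,b^*)$ have the joint law of $\tau_k-\mathbb 1\{U_i\le\tau_k\}$, with $U_i$ i.i.d. uniform on $(0,1)$.

For a subsample $\mathcal D$, let $\mathcal A(\mathcal D)$ be the set of pairs $(\beta,b)$ with $\|\beta\|_0\le s$ and
$$\Big|\sum_{i\in\mathcal D}\widetilde X_{ij}\,\xi_{ik}(\beta,b)\Big|\le\Big(2\ell\sum_{i\in\mathcal D}\widetilde X_{ij}^2\Big)^{1/2}\qquad\text{for all } j\le p+1,\ k\in\mathcal K.$$
Hoeffding's inequality and a union bound give
$$\mathbb P\{(\beta^*,b^*)\notin\mathcal A(\mathcal D)\}\le2(p+1)K_0e^{-4\ell}\le4\alpha/n^2. \tag{2.1}$$
Our first-stage estimator $(\widehat\beta,\widehat b)$ is any point of $\mathcal A(\mathcal D_1)$, chosen using $\mathcal D_1$ only. If that set is empty, we take zero.

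### 2.2 A Sequentially De-biased Estimator

Under heteroscedasticity the curvature of the loss involves unknown conditional densities. We choose weights one observation at a time, so that the estimated gradient of $S_a$ stays close to $-e_1$ in $\beta$ and close to zero in $b$.

Fix $\gamma\ge1$ and a bandwidth $h\ge r$. Let $\omega$ be a fixed bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Put
$$\widehat f_{ik}=\frac1h\,\omega\Big(\frac{Y_i-X_i^T\widehat\beta-\widehat b_k}{h}\Big),\qquad \nu=\min\{1,K_0h\},\qquad\lambda=\sqrt{\nu\ell/n}.$$
For $G\in\mathbb R^p$ and $H\in\mathbb R^{\mathcal K}$, define the potential
$$\Phi(G,H)=\frac1\ell\log\sum_{j=1}^p2\cosh(\lambda G_j)+\frac hn\operatorname{av}_kH_k^2.$$
Start from $G=0$ and $H=0$. At step $i=1,\dots,N$, compute $\pi=\nabla_G\Phi(G,H)$ and $\rho_k=2hH_k/n$, and set
$$a_{ik}=-L\operatorname{sign}(X_i^T\pi+\rho_k). \tag{2.2}$$
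Then update
$$G\leftarrow G+\operatorname{av}_k a_{ik}\widehat f_{ik}X_i-e_1,\qquad H_k\leftarrow H_k+a_{ik}\widehat f_{ik}.$$
The de-biased estimator is
$$\widehat\beta_1^d=\widehat\beta_1+S_a(\widehat\beta,\widehat b). \tag{2.3}$$
Given the first stage, it costs $O(n(p+K_0))$ operations.

### 2.3 An Exact Confidence Interval

We invert two tests. The first gives the optimal rate under heteroscedasticity. It uses the weights (2.2) with $\gamma=1$ and $h=r$, and the critical value $q=L\sqrt{2\log(2L/\alpha)/N}$.

The second gives the likelihood constant under independent errors. Modifying the program of Javanmard and Montanari (2014), let $w\in\mathbb R^N$ minimize $\widehat V=N^{-1}\sum_iw_i^2$ subject to
$$\Big\|\frac1N\sum_{i=1}^Nw_iX_i-e_1\Big\|_\infty\le L^2\sqrt{\ell/n},\qquad\sum_{i=1}^Nw_i=0,\qquad\|w\|_\infty\le L. \tag{2.4}$$
Take $w=0$ if this is infeasible. Let $\widehat f_k$ be $(2\sqrt r)^{-1}$ times the fraction of $i\in\mathcal D_1$ with $|Y_i-X_i^T\widehat\beta-\widehat b_k|\le\sqrt r$. Let $\widehat c$ maximize $2\operatorname{av}_kc_k\widehat f_k-\sigma^2(c)$ over $\|c\|_\infty\le L$, where
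$$\sigma^2(c)=\operatorname{av}_k\operatorname{av}_{k'}c_kc_{k'}(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}).$$
Put $a'_{ik}=w_i\widehat c_k$ and $\alpha'=\alpha(1-1/L-4/n^2)$. With $a'$ held fixed, let $q'$ be the $(1-\alpha')$-quantile of
$$\Big|\frac1N\sum_{i=1}^N\operatorname{av}_ka'_{ik}(\tau_k-\mathbb 1\{U_i\le\tau_k\})\Big|.$$
The interval $\mathrm{CI}$ is the convex hull of
$$\big\{\beta_1:\ (\beta,b)\in\mathcal A(\mathcal D_2),\ |S_a(\beta,b)|\le q,\ |S_{a'}(\beta,b)|\le q'\big\}. \tag{2.5}$$

## 3 Inference Results

Let $\mathcal Q_K$ be the class of all laws that satisfy (1.1) with $\|\beta^*\|_0\le s$. Statements about length use the following conditions, with a fixed $M\ge1$.

**Assumption 3.1.** We have $\mathbb EX=0$, and for all $v\in\mathbb R^p$, $\|v^TX\|_{\psi_2}\le M\|v\|_2$ and $v^T\Sigma v\ge\|v\|_2^2/M$.

**Assumption 3.2.** For each $x$, the conditional distribution function $F(\cdot\mid x)$ of $\epsilon$ has a density with
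$$\|f(\cdot\mid x)\|_{C^\gamma}\le M,\qquad f(t\mid x)\ge M^{-1}\big[F(t\mid x)\{1-F(t\mid x)\}\big]^M.$$

The $C^\gamma$ norm bounds the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of the last one. Thus $\gamma=1$ means a bounded Lipschitz density. No moments are required, and Gaussian, Student and Cauchy errors are allowed.

Let $\mathcal H_K(\gamma)\subset\mathcal Q_K$ be the class satisfying both assumptions. Let $\mathcal I\subset\mathcal H_K(1)$ be the subclass in which $\epsilon$ is independent of $X$. This is essentially the model of Zhao, Kolar and Liu (2014). Below, $L_0$ is a constant depending only on $M$.

### 3.1 Coverage, Length and Efficiency of the Exact Interval

For an error density $f$, the information in the $K$ quantile scores is
$$I_K=\max_{c\ne0}\frac{\{\sum_{k=1}^Kc_kf(b_k^*)\}^2}{\sum_{k,k'=1}^Kc_kc_{k'}(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'})}.$$

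**Theorem 3.3.** The interval (2.5) has the following properties.

(i) For every $n\ge L$ and every law in $\mathcal Q_K$, $\mathbb P(\beta_1^*\in\mathrm{CI})\ge1-\alpha$.

(ii) If $L\ge L_0$, then $|\mathrm{CI}|=O_P(n^{-1/2}+\Delta)$ over $\mathcal H_K(1)$.

(iii) Suppose that $\sqrt n\,\Delta\to0$, and fix an error density $f$. Put $I=I_K$ if $K$ is fixed. If $K\to\infty$, put $I=\int f'^2/f$ and assume that it is finite. For every $\varepsilon>0$ and all sufficiently large fixed $L$,
$$\mathbb P\bigg(|\mathrm{CI}|\le(1+\varepsilon)\,2z_{\alpha/2}\sqrt{\frac{[\Sigma^{-1}]_{11}}{nI}}\bigg)\to1,$$
uniformly over the laws in $\mathcal I$ with error density $f$.

Equal weights in the definition of $I_K$ give the information used by Zhao, Kolar and Liu. For fixed $K$, then, exact coverage over $\mathcal Q_K$ costs nothing asymptotically relative to the length they guarantee. For $K\to\infty$, the benchmark in (iii) is that of fixed-dimensional maximum likelihood with known $f$. We do not claim that this constant is optimal for every sparse model, since smaller variances are possible for some dense precision matrices (van de Geer, 2019).

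### 3.2 Faster Rates for Smooth Conditional Densities

**Theorem 3.4.** Let $\gamma\ge1$, $L\ge L_0$ and $h=\max\{r,(r^2/K_0)^{1/(2\gamma+1)}\}$. Then, over $\mathcal H_K(\gamma)$,
$$\widehat\beta_1^d-\beta_1^*=O_P(n^{-1/2}+\Delta_\gamma).$$
Hence $\widehat\beta_1^d\pm C(n^{-1/2}+\Delta_\gamma)$ has uniform asymptotic coverage at least $1-\alpha$ for a suitable $C$.

The proof applies to any first stage computed from $\mathcal D_1$ that is $s$-sparse and satisfies $\|\widehat\beta-\beta^*\|_2+\max_{k\in\mathcal K}|\widehat b_k-b_k^*|\le Cr$ with probability tending to one.

### 3.3 Lower Bounds and Sharp Thresholds

Write $X=(T,Z^T)^T$, where $T$ is the first covariate. Let $\mathcal R$ be the class of laws under which $T$ is uniform on $\{-1,1\}$ and independent of $Z$.

All our lower bounds hold at one law $P_0\in\mathcal I\cap\mathcal R$. Under $P_0$ we have $\beta^*=0$ and $Z\sim N(0,\mathbf I_{p-1})$. The error is independent of $X$ and is the sum of independent standard logistic and standard normal variables.

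**Theorem 3.5.** Suppose that $p\ge n$, that $2\le s\le p^\zeta$ with $\zeta<1/2$, and that $M$ is large enough, depending on $\gamma$. Let $(\mathcal P,\Lambda)$ be one of the pairs
$$(\mathcal H_K(1/2),\ \Delta),\qquad(\mathcal H_K(\gamma),\ \Delta_\gamma)\ \text{ with }\gamma\ge1,\qquad(\mathcal Q_K\cap\mathcal R,\ \Delta_{\mathcal R}).$$
There is $c>0$ such that any intervals $\mathcal C_n$ with $\liminf_n\inf_{P\in\mathcal P}P(\beta_1^*\in\mathcal C_n)\ge1-\alpha$ satisfy
$$\liminf_nP_0\big\{|\mathcal C_n|\ge c(n^{-1/2}+\Lambda)\big\}\ge1-3\alpha.$$
Moreover, any estimators $\widetilde\beta_1$ satisfy
$$\liminf_n\sup_{P\in\mathcal P}P\big\{|\widetilde\beta_1-\beta_1^*|\ge c(n^{-1/2}+\Lambda)\big\}\ge1/3.$$

Since $\mathcal H_K(1/2)\subset\mathcal Q_K$, Theorems 3.3–3.5 establish the first two rows of Table 1. The last column follows by solving $\Lambda\lesssim n^{-1/2}$. They also show that $n^{-1/2}+\Delta_\gamma$ is the minimax estimation rate over $\mathcal H_K(\gamma)$. In that class, order $n^{1/(4\gamma)}$ levels are necessary and sufficient to reach the threshold $\sqrt n$.

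The bound at $P_0$ also limits adaptation. A valid interval cannot shorten when the data turn out to be homoscedastic, smooth or sparser than declared.

## 4 Randomized Designs: Beyond the Square-Root Threshold

The term $r^2$ comes from unknown dependence between $T$ and $Z$. Under randomization it disappears, and levels beyond $n^{1/4}$ continue to help.

If $Kr<1$, then $\Delta\le2\Delta_{\mathcal R}$, and we set $\mathrm{CI}_{\mathcal R}=\mathrm{CI}$. Suppose now that $Kr\ge1$, and put $K_1=\min\{K,\lfloor\sqrt n\rfloor\}$. Choose $k_0\in\mathcal K$ with $\tau_{k_0}\in[1/4,3/4]$. Let $\psi(t)=\psi_0(L(t-\widehat b_{k_0}))$, where $\psi_0$ is a fixed smooth distribution function whose density is supported on $[-1,1]$.

An increasing vector $b$ indexed by the $K_1$-grid cuts the line into $K_1+1$ cells, open on the left and closed on the right. Let $\lfloor t\rfloor_b$ be the left endpoint of the cell containing $t$. With $\psi(-\infty)=0$, put $R_b(t)=\psi(t)-\psi(\lfloor t\rfloor_b)$. Define
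$$B(\beta,b)=\frac1N\sum_{i=1}^NT_i\Big\{\psi(Y_i-\beta_1T_i-Z_i^T\widehat\beta_{-1})-R_b(Y_i-X_i^T\beta)\Big\}.$$
The first part is a smooth score that does not involve the hypothesized nuisance parameter. The second is a small rounding correction.

Let $\mathrm{CI}_{\mathcal R}$ be the convex hull of the values $\beta_1$ for which some $(\beta,b)$ satisfies three conditions:

(a) $\beta$ is the slope of a point in $\mathcal A(\mathcal D_2)$;

(b) each cell contains at most $4N/K_1+\log(8n/\alpha)$ of the residuals $Y_i-X_i^T\beta$, $i\le N$;

(c) $\displaystyle|B(\beta,b)|\le\sqrt{\frac{8\log(4/\alpha)}{N}}+\frac{\|\psi''\|_{L_1}}{KN}\sum_{i=1}^N|Z_i^T(\beta_{-1}-\widehat\beta_{-1})|$.

**Theorem 4.1.** For every $n\ge L$, the interval $\mathrm{CI}_{\mathcal R}$ has coverage at least $1-\alpha$ over $\mathcal Q_K\cap\mathcal R$. If $L\ge L_0$, then $|\mathrm{CI}_{\mathcal R}|=O_P(n^{-1/2}+\Delta_{\mathcal R})$ over $\mathcal H_K(1)\cap\mathcal R$.

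With Theorem 3.5, this gives the last row of Table 1. The proof is in Appendix B.

## 5 Proof of Main Results

For a pair $(\beta,b)$, write $u=\beta-\beta^*$, $\delta_k=b_k-b_k^*$ and $t_{ik}=X_i^Tu+\delta_k$. Put $S_a^*=S_a(\beta^*,b^*)$, and define the compensator
$$\bar S_a(\beta,b)=\frac1N\sum_{i=1}^N\operatorname{av}_ka_{ik}\{\tau_k-F(b_k^*+t_{ik}\mid X_i)\}.$$
The upper bounds use four lemmas, proved in Appendix A.

**Lemma 5.1.** Over $\mathcal H_K(1)$, there is a constant $C_0$ such that, with probability tending to one, both $\mathcal A(\mathcal D_1)$ and $\mathcal A(\mathcal D_2)$ are nonempty and contained in
$$\mathcal N=\Big\{(\beta,b):\|\beta\|_0\le s,\ \|u\|_2\le C_0r,\ \max_{k\in\mathcal K}|\delta_k|\le C_0r\Big\}.$$

**Lemma 5.2.** Let $\gamma\ge1$, $L\ge L_0$ and $r\le h\to0$. Over $\mathcal H_K(\gamma)$, the weights (2.2) satisfy
$$\sup_{\mathcal N}|\bar S_a(\beta,b)+u_1|=O_P(r^2\nu^{-1/2}+rh^\gamma+n^{-1/2}).$$

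**Lemma 5.3.** Suppose that $|a_{ik}|\le L^2$, and that $a_{ik}$ is a function of the data in $\mathcal D_1$, the design, and $\epsilon_1,\dots,\epsilon_{i-1}$. Put $\Delta'=r^2+r^{3/2}K_0^{-1/2}$. Over $\mathcal H_K(1)$,
$$\sup_{\mathcal N}|S_a(\beta,b)-\bar S_a(\beta,b)-S_a^*|=O_P(\Delta')+o_P(n^{-1/2}).$$

**Lemma 5.4.** Let $L\ge L_0$. Over $\mathcal I$, with probability tending to one, (2.4) is feasible and $\widehat V\le[\Sigma^{-1}]_{11}+C_M/L$, where $C_M$ depends only on $M$. Also, $\max_k|\widehat f_k-f(b_k^*)|=O_P(\sqrt r)$.

### 5.1 Proof of Theorem 3.3

**Coverage.** The weight $a_{ik}$ depends only on $X_i$, earlier observations and $\mathcal D_1$. So $NS_a^*$ is a martingale with increments bounded by $L$, and the Azuma–Hoeffding inequality gives $\mathbb P(|S_a^*|>q)\le\alpha/L$.

Given the design and $\mathcal D_1$, the variable $|S_{a'}^*|$ has the law that defines $q'$. Hence $\mathbb P(|S_{a'}^*|>q')\le\alpha'$. Adding (2.1) proves (i).

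**Rate.** By the definition of $K_0$,
$$\Delta'\le\Delta+C(r^2)^{3/4}(n^{-1/2})^{1/4}\le C(\Delta+n^{-1/2}). \tag{5.1}$$
By Lemma 5.1, we may assume that every pair accepted in (2.5) lies in $\mathcal N$. For such a pair,
$$|u_1|\le|\bar S_a+u_1|+|S_a-\bar S_a-S_a^*|+|S_a|+|S_a^*|.$$
With $h=r$ and $\gamma=1$ we have $r^2\nu^{-1/2}+rh\le2\Delta'$. Lemmas 5.2 and 5.3 bound the first two terms by $O_P(\Delta'+n^{-1/2})$. The last two are $O_P(n^{-1/2})$. This proves (ii).

**Efficiency.** Now $\sqrt n\,\Delta'\to0$, by the first inequality in (5.1). Put $\vartheta(c)=\operatorname{av}_kc_kf(b_k^*)$.

In $\bar S_{a'}$, expand $F(b_k^*+t)-\tau_k=f(b_k^*)t+O(t^2)$. The quadratic terms contribute $O(r^2)$ by the sparse eigenvalue bound (A.4). The terms in $\delta_k$ vanish because $\sum_iw_i=0$. By (2.4),
$$\Big|\frac1N\sum_iw_iX_i^Tu-u_1\Big|\le L^2\sqrt{\ell/n}\,\|u\|_1\le Cr^2.$$
Lemma 5.3 therefore gives, uniformly on $\mathcal N$,
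$$S_{a'}(\beta,b)=S_{a'}^*-\vartheta(\widehat c)u_1+o_P(n^{-1/2}). \tag{5.2}$$

Let $I_{n,L}=\max_{\|c\|_\infty\le L}\{2\vartheta(c)-\sigma^2(c)\}$. A small constant vector $c$ shows that this is bounded away from zero. By Lemma 5.4,
$$\vartheta(\widehat c)^2/\sigma^2(\widehat c)\ge2\vartheta(\widehat c)-\sigma^2(\widehat c)\ge I_{n,L}-o_P(1).$$
In particular, $\vartheta(\widehat c)$ is bounded away from zero with probability tending to one. The central limit theorem for bounded independent summands gives $\sqrt Nq'=z_{\alpha'/2}\sigma(\widehat c)\widehat V^{1/2}+o(1)$. Hence (5.2) implies
$$|\mathrm{CI}|\le2z_{\alpha'/2}\sqrt{\frac{[\Sigma^{-1}]_{11}+C_M/L}{n(1-1/L)I_{n,L}}}+o_P(n^{-1/2}).$$

It remains to bound $I_{n,L}$ from below. If $K$ is fixed, then $I_{n,L}=I_K$ for large $L$ and $n$.

If $K\to\infty$, take $\varphi\in C^1[0,1]$ constant near both endpoints. Put $c_k=|\mathcal K|\{\varphi(\tau_k)-\varphi(\tau_k^-)\}$, where $\tau_k^-$ is the preceding level of the $K_0$-grid. Then $|c_k|\le2\|\varphi'\|_\infty$. For large fixed $L$, convergence of Riemann sums and integration by parts give
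$$\sigma^2(c)\to\operatorname{Var}\varphi(F(\epsilon)),\qquad\vartheta(c)\to\int_0^1\varphi'(\tau)f(F^{-1}(\tau))\,d\tau=-\mathbb E\Big[\varphi(F(\epsilon))\frac{f'}{f}(\epsilon)\Big].$$
The functions $\varphi\circ F$ are dense in $L_2(f)$. Letting them approach $-f'/f$ gives $\lim_{L\to\infty}\liminf_nI_{n,L}\ge I$. This proves (iii). □

### 5.2 Proof of Theorem 3.4

We have
$$\widehat\beta_1^d-\beta_1^*=\{\widehat\beta_1-\beta_1^*+\bar S_a(\widehat\beta,\widehat b)\}+(S_a-\bar S_a)(\widehat\beta,\widehat b).$$
Given $\mathcal D_1$, the second term is an average of bounded martingale differences, so it is $O_P(n^{-1/2})$. By Lemmas 5.1 and 5.2 and the choice of $h$, the first is
$$O_P\big(n^{-1/2}+r^2+r(r^2/K_0)^{\gamma/(2\gamma+1)}\big).$$
This is the claim if $K_0=K$. Otherwise $K_0=\lfloor n^{1/4}\rfloor$, and the last summand is at most
$$r(r^2/K_0)^{1/3}\le C(r^2)^{5/6}(n^{-1/2})^{1/6}\le C(r^2+n^{-1/2}).\qquad\square$$

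### 5.3 Proof of Theorem 3.5

We construct alternatives with $\beta_1^*=\theta$ whose mixture is close to $P_0^n$.

Let $f$, $F$ and $b_k^*$ be the error density, distribution function and quantiles under $P_0$. The following properties pass from the logistic density to its Gaussian convolutions:
$$f\le1/4,\qquad|f^{(j)}|\le C_jf,\qquad f(y+t)\le e^{|t|}f(y).$$
Also $f(y)\asymp F(y)\{1-F(y)\}\asymp e^{-|y|}$. So $P_0$ lies in each class of the theorem when $M$ is large.

**Reduction to three variables.** Let $Q_0$ be the law of independent variables $Y\sim f$, $T$ uniform on $\{-1,1\}$, and $V\sim N(0,1)$. Suppose that $1+g(y,t,v)$ is a probability density with respect to $Q_0$, and that
$$\mathbb E_{Q_0}[g\mid Y,T]=0,\qquad\mathbb E_{Q_0}g^2\le c_0r^2,\qquad c_0=(1-2\zeta)/8. \tag{5.3}$$
For a set $J$ of $s-1$ coordinates of $Z$, put $V_J=(s-1)^{-1/2}\sum_{j\in J}Z_j$. Let $P_J$ have density $1+g_J$ with respect to $P_0$, where $g_J=g(Y,T,V_J)$. Let $\bar P$ be the uniform mixture of the laws $P_J^n$.

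Expand $g$ in orthonormal Hermite polynomials of $v$, with coefficients $g_m(y,t)$. By (5.3), $g_0=0$. The correlation of $V_J$ and $V_{J'}$ is $\varrho=|J\cap J'|/(s-1)$, so
$$0\le\mathbb E_{P_0}g_Jg_{J'}=\sum_{m\ge1}\varrho^m\,\mathbb Eg_m^2\le\varrho\,c_0r^2.$$
For large $n$ we have $nc_0r^2/(s-1)\le4c_0\log p$. A hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). For independent uniform $J,J'$ this gives
$$1+\chi^2(\bar P,P_0^n)\le\mathbb E\,p^{4c_0|J\cap J'|}\le\exp(s^2p^{4c_0-1})\to1. \tag{5.4}$$

**An alternative that preserves all $K$ quantiles.** Let $\kappa>0$ be a small constant. Suppose $h$ satisfies $r^2\le Kh\le1$, and put
$$\eta=\kappa\min\{r,h\},\qquad\theta=\frac{\kappa r\eta}{\sqrt{Kh}}. \tag{5.5}$$
Then $\eta^2\le\theta\le\kappa\eta$.

Fix smooth functions $\Psi$ and $\varsigma$, supported in $(-1,1)$, with $\Psi(0)=0$, $\Psi'(0)=1$ and $\mathbb E\varsigma(V)=1$. Put $\chi(v)=v\varsigma(v)-\varsigma'(v)$, and define
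$$A(x)=\sum_{k=1}^Kh\,\Psi\Big(\frac{x-b_k^*}{h}\Big),\qquad W(x,v)=\varsigma(v)\{1-A'(x)\}-\frac{\chi(v)A(x)}{\eta}.$$
The summands of $A$ have disjoint supports, since $b_{k+1}^*-b_k^*\ge4/(K+1)\ge2h$. Thus $A(b_k^*)=0$ and $A'(b_k^*)=1$. Gaussian integration by parts gives
$$\mathbb E[\chi(V)A(x-\eta V)]=-\eta\,\mathbb E[\varsigma(V)A'(x-\eta V)].$$
We obtain the two identities on which the construction rests:
$$W(b_k^*,v)=0\ \text{ for all }k,v,\qquad\mathbb EW(x-\eta V,V)=1\ \text{ for all }x. \tag{5.6}$$

Put $D(y,t)=\mathbb EF(y-\theta t-\eta V)-F(y)$. Keep the law of $(T,V)$, and give $Y$ the conditional distribution function
$$F_1(y\mid t,v)=F(x)-D(y,t)W(x,v),\qquad x=y-\theta t-\eta v. \tag{5.7}$$
By the first identity in (5.6), $F_1=\tau_k$ at $x=b_k^*$. By the second, $\mathbb EF_1(y\mid t,V)=F(y)$. So the $K$ restrictions hold with slopes $(\theta,\eta)$, while $(Y,T)$ has exactly its law under $Q_0$.

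We next check that (5.7) is a distribution function close to $F$. Taylor's formula and $\eta^2\le\theta$ give $|\partial_y^jD(y,t)|\le C_j\theta f(y)$ for $j\ge0$. Let $E=\bigcup_k(b_k^*-h,b_k^*+h)$, a set of length $2Kh$. Since $\eta\le h$,
$$|\partial_x^jW(x,v)|\le C_j\big\{\mathbb 1\{j=0\}+\eta^{-1}h^{1-j}\mathbb 1_E(x)\big\}.$$
Also $W=0$ for $|v|\ge1$. The density of (5.7) is $f(x)-\Pi(y)$, where $\Pi=\partial_y(DW)$. By Leibniz's rule,
$$|\Pi^{(j)}(y)|\le C_j\,\theta f(x)\{1+\eta^{-1}h^{-j}\mathbb 1_E(x)\},\qquad j\ge0. \tag{5.8}$$
As $\theta/\eta\le\kappa$, the density lies between $f(x)/2$ and $3f(x)/2$ for small $\kappa$. It integrates to one because $DW\to0$ as $y\to\pm\infty$.

For $g=\{f(x)-\Pi(y)\}/f(y)-1$, (5.5) and (5.8) give
$$\mathbb E_{Q_0}g^2\le C\Big(\eta^2+\theta^2+\frac{\theta^2Kh}{\eta^2}\Big)\le C\kappa^2r^2.$$
So (5.3) holds for small $\kappa$. Each $P_J$ has the design law of $P_0$ and belongs to $\mathcal Q_K\cap\mathcal R$. Its slope is $\theta$ on $T$ and $\eta/\sqrt{s-1}$ on the coordinates in $J$.

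Interpolating between consecutive orders in (5.8) yields $\|\Pi\|_{C^\gamma}\le C(\theta/\eta)h^{-\gamma}$. The lower bound in Assumption 3.2 follows from the two-sided comparison with $f$. Therefore
$$P_J\in\mathcal H_K(\gamma)\quad\text{whenever}\quad r/\sqrt{Kh}\le h^\gamma. \tag{5.9}$$

**An alternative with a different design.** This adapts the construction of Cai and Guo (2017). Let $\eta=\kappa r$ and $\theta=\eta^2$. Draw $V\mid T\sim N(-\eta T,1)$, and set $Y=\theta T+\eta V+\epsilon$. Here $\epsilon$ is independent of $(T,V)$ and is a logistic variable plus an independent $N(0,1-\eta^2)$ variable.

Then $Y\mid T\sim f$. The density $\widetilde f$ of $\epsilon$ has a 1-Lipschitz logarithm, and $f(y)=\mathbb E_{Q_0}\widetilde f(y-\eta V)$. It follows that the likelihood ratio satisfies $|\log(1+g)|\le C\eta(1+|v|)$. So (5.3) holds for small $\kappa$.

Under $P_J$ the errors are independent of the design. The design is centered and sub-Gaussian, with covariance within $O(\eta)$ of the identity. Thus $P_J\in\mathcal H_K(\gamma)$ for every $K$, with $\beta_1^*=\kappa^2r^2$.

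**Choice of the alternative.**

- For $\mathcal H_K(1/2)$, take $h=r$ if $Kr\le1$. Then (5.9) holds and $\theta=\kappa^2r^{3/2}K^{-1/2}\ge c\Delta$. If $Kr>1$, then $\Delta\le2r^2$ and the second construction suffices.
- For $\mathcal H_K(\gamma)$ with $\gamma\ge1$, let $h=(r^2/K)^{1/(2\gamma+1)}$, so that $h^\gamma=r/\sqrt{Kh}$. If $r\le h\le1/K$, then $\theta=\kappa^2rh^\gamma\ge c\Delta_\gamma$. Otherwise $h^\gamma\le r$, so $\Delta_\gamma\le2r^2$ and the second construction suffices.
- For $\mathcal Q_K\cap\mathcal R$, take $h=\min\{r,1/K\}$. Then $\theta=\kappa^2\Delta_{\mathcal R}$.

If $\Lambda<n^{-1/2}$, use instead the single alternative $Y=\theta T+\epsilon$, with $\theta=\kappa/\sqrt n$ and the design and error of $P_0$. Its chi-square divergence from $P_0^n$ is at most $e^{C\kappa^2}-1$.

In every case $\theta\ge c(n^{-1/2}+\Lambda)$. By (5.4), or by taking $\kappa$ small, the alternative is eventually within total variation $\alpha/2$ of $P_0^n$. A valid interval then contains both $0$ and $\theta$ with $P_0$-probability at least $1-5\alpha/2-o(1)$. An estimator errs by at least $\theta/2$ with probability at least $(1-\alpha/2)/2>1/3$ under $P_0$ or under one of the alternatives. □

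## 6 Conclusion and Discussion

We have determined how the number of quantile levels governs inference in sparse regression. With fixed $K$, an interval that relies only on the quantile restrictions cannot have root-$n$ length beyond $s\log p\asymp n^{1/3}$. Each added level is an added assumption, and Table 1 gives its value exactly at the level of rates.

The results have three limitations. The exact intervals require a search over sparse supports, and we do not claim a polynomial-time algorithm for them. The bound $s$ must be supplied, and the lower bound at $\beta^*=0$ shows that a conservative choice has an unavoidable cost. Finally, we have not determined the minimax estimation rate over $\mathcal H_K(\gamma)$ for $\gamma<1$.

## A Proof of Technical Lemmas

We first record some facts that hold over $\mathcal H_K(1)$. The Paley–Zygmund inequality gives
$$\mathbb P(|v^T\widetilde X|\ge c_1\|v\|_2)\ge c_1\qquad\text{for all }v\in\mathbb R^{p+1}, \tag{A.1}$$
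with $c_1$ depending only on $M$. Assumption 3.2 gives
$$f(t\mid x)\ge c\qquad\text{if }|t-b_k^*|\le c,\ k\in\mathcal K. \tag{A.2}$$
For levels in $[1/4,3/4]$ this constant depends only on $M$. These levels make up at least an absolute fraction of $\mathcal K$.

The points $b_k^*$, $k\in\mathcal K$, are $c/K_0$-separated, and $|\mathcal K|\asymp K_0$. Hence
$$\operatorname{av}_k\mathbb 1\{|t-b_k^*|\le d\}\le C(d+1/K_0)\qquad\text{for all }t\in\mathbb R,\ d\ge0. \tag{A.3}$$

The sub-Gaussian covariance bound (Vershynin, 2012, Theorem 5.39) and a union bound over supports show that, with probability tending to one, on each subsample,
$$\frac1{|\mathcal D|}\sum_{i\in\mathcal D}(X_i^Tu)^2\le C\|u\|_2^2\qquad\text{whenever }\|u\|_0\le2s. \tag{A.4}$$

We also use the Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of events has at most $e^x$ traces on any $2m$ points, where $x\ge\log n$. Then, with probability at least $1-C/n$, the empirical measure of $m$ observations satisfies, for all events in the class,
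$$|\mathbb P_m(E)-\mathbb P(E)|\le C\sqrt{x/m},\qquad\mathbb P(E)\le2\mathbb P_m(E)+Cx/m. \tag{A.5}$$
Counting faces of hyperplane arrangements shows that $O(s)$-sparse linear functions of $(X,\epsilon)$ order $2n$ points in at most $e^{Cs\ell}$ ways. So (A.5) gives uniform error $Cr$ for events defined by a bounded number of inequalities in such functions.

### A.1 Proof of Lemma 5.1

Work on the event that the true pair lies in $\mathcal A(\mathcal D)$ and that (A.4) and (A.5) hold. Take $(\beta,b)\in\mathcal A(\mathcal D)$ and $k\in\mathcal K$. If $(u,\delta_k)\ne0$, write it as $dv$ with $d>0$ and $\|v\|_2=1$.

Since $\|v\|_1\le\sqrt{2s+1}$, the definition of $\mathcal A(\mathcal D)$ gives
$$\frac1{|\mathcal D|}\sum_{i\in\mathcal D}v^T\widetilde X_i\{\xi_{ik}^*-\xi_{ik}(\beta,b)\}\le Cr.$$
Every summand is nonnegative. It is at least $c_1$ on the event
$$\{v^T\widetilde X\ge c_1,\ 0<\epsilon-b_k^*\le c_1d\}\ \cup\ \{v^T\widetilde X\le-c_1,\ -c_1d<\epsilon-b_k^*\le0\}.$$
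By (A.1) and (A.2), this event has probability at least $c\min\{d,1\}$. By (A.5), its empirical frequency is at least $c\min\{d,1\}-Cr$. Hence $\min\{d,1\}\le Cr$, and the claim follows because $r\to0$. □

### A.2 Proof of Lemma 5.2

Condition on $\mathcal D_1$, with $(\widehat\beta,\widehat b)\in\mathcal N$, and put $\bar f_{ik}=\mathbb E[\widehat f_{ik}\mid X_i]$. The kernel moment conditions and Lipschitz continuity give
$$|\bar f_{ik}-f(b_k^*\mid X_i)|\le C\{h^\gamma+r+|X_i^T(\widehat\beta-\beta^*)|\}. \tag{A.6}$$
By (A.3), $h\ge r$ and boundedness of the density,
$$\operatorname{av}_k|\widehat f_{ik}|\le C/\nu,\qquad\mathbb E[|\widehat f_{ik}|\mid X_i]\le C,\qquad\mathbb E[\widehat f_{ik}^2\mid X_i]\le C/h. \tag{A.7}$$
We bound the expected change of $\Phi$ at step $i$, given the earlier observations.

**The linear term.** By (2.2), it equals
$$-L\operatorname{av}_k\widehat f_{ik}|X_i^T\pi+\rho_k|-\pi_1.$$
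By (A.1), (A.2) and (A.6), for large $n$,
$$\mathbb E\big[\widehat f_{ik}|X_i^T\pi+\rho_k|\big]\ge c\,\|(\pi,\rho_k)\|_2.$$
The constant depends only on $M$ for a fixed fraction of the levels. Since $|\pi_1|\le\|\pi\|_2$, the linear term has nonpositive mean when $L\ge L_0$.

**The remainder.** Let $g_j$ be the increment of $G_j$. The inequalities $\log y\le y-1$ and $e^x-1-x\le x^2e^{|x|}$ bound the remainder from the first part of $\Phi$ by a weighted average of $\ell^{-1}\lambda^2g_j^2e^{\lambda|g_j|}$. The weights depend only on the past.

We have $\lambda/\nu\le\sqrt{\ell/(nh)}\le\sqrt r$. So (A.7) gives
$$\lambda|g_j|\le C\sqrt r\,(1+|X_{ij}|),\qquad\mathbb E[g_j^2\mid X_i]\le C(1+X_{ij}^2)/\nu.$$
This remainder therefore has mean at most $C\lambda^2/(\ell\nu)=C/n$. The remainder from the second part of $\Phi$ is $(h/n)\operatorname{av}_ka_{ik}^2\widehat f_{ik}^2$, which also has mean at most $C/n$.

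Since $\Phi(0,0)\le2$, the final potential has bounded expectation. Thus
$$\|G\|_\infty=O_P(\sqrt{n\ell/\nu}),\qquad\operatorname{av}_kH_k^2=O_P(n/h). \tag{A.8}$$
Define $\bar G,\bar H$ with the same weights $a_{ik}$, but with $\bar f_{ik}$ in place of $\widehat f_{ik}$. The increments of $(G-\bar G,H-\bar H)$ are conditionally centered and obey the same moment bounds. The potential argument applies to them, now with a linear term of mean zero. Hence (A.8) also holds for $\bar G,\bar H$.

Finally, Taylor expansion, (A.4) and (A.6) give, uniformly on $\mathcal N$,
$$\begin{aligned}\bar S_a(\beta,b)&=-\frac1N\sum_i\operatorname{av}_ka_{ik}\bar f_{ik}t_{ik}+O_P(r^2+rh^\gamma)\\&=-u_1-\frac{\bar G^Tu+\operatorname{av}_k\bar H_k\delta_k}{N}+O_P(r^2+rh^\gamma).\end{aligned}$$
As $\|u\|_1\le C\sqrt s\,r$, the fraction is $O_P(r^2\nu^{-1/2}+r/\sqrt{nh})$. The bound $r/\sqrt{nh}\le n^{-1/2}$ completes the proof. □

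### A.3 Proof of Lemma 5.3

Condition on $\mathcal D_1$ and on a design satisfying (A.4). Take a net of $\mathcal N$ with Euclidean mesh $r^2/\sqrt n$ for $\beta$ on each support, and mesh $r^2$ for each $b_k$. Moving to a nearest net point changes every $t_{ik}$ by at most $Cr^2$. The logarithm of the size of the net is at most
$$x=C\{s\ell+K_0\log(1/r)\}.$$

Fix a net point, and put $d_i=|X_i^Tu|+C_0r$. The $i$th summand of $S_a-S_a^*$ is bounded in absolute value by $L^2W_i$, where
$$W_i=\operatorname{av}_k\mathbb 1\{|\epsilon_i-b_k^*|\le d_i\}.$$
We have $\mathbb EW_i\le Cd_i$, and (A.3) gives $W_i\le C(d_i+1/K_0)$. Hence
$$\frac1N\sum_i\mathbb EW_i^2\le C(r^2+r/K_0).$$
This is the step where separation of the levels produces the gain in $K$.

Freedman's (1975) inequality says that a martingale with increments at most $\varkappa$ in absolute value and predictable variance at most $v$ exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2\varkappa t/3)\}$. With a union bound, it gives
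$$|S_a-\bar S_a-S_a^*|\le C\big\{(r+\sqrt{r/K_0})\sqrt{x/n}+x/n\big\}$$
on the whole net, with probability tending to one.

Moving off the net changes $\bar S_a$ by at most $Cr^2$. It changes $S_a$ by at most
$$\frac CN\sum_i\operatorname{av}_k\mathbb 1\{|\epsilon_i-b_k^*-t_{ik}|\le Cr^2\},$$
with $t_{ik}$ evaluated at the net point. The summands are independent and bounded, with means at most $Cr^2$. Bernstein's inequality bounds all these averages by $C(r^2+x/n)$, with probability tending to one.

Put $y=K_0\log(1/r)/n\le n^{-3/4}\log n$. Then $x/n\le C(r^2+y)$, and the total is at most
$$C\big\{\Delta'+y+\sqrt{r\log(1/r)/n}\big\}=C\Delta'+o(n^{-1/2}).\qquad\square$$

### A.4 Proof of Lemma 5.4

In the first part of the proof, constants depend only on $M$. The set $\{\mathbb E[\phi(X)\widetilde X]:\|\phi\|_\infty\le1\}$ is convex and compact. Its support function is $\mathbb E|v^T\widetilde X|\ge c\|v\|_2$, so it contains the ball of radius $c$.

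Let $\phi_0(x)$ be $e_1^T\Sigma^{-1}x$ clipped at $\pm L/4$. Clipping changes this function by at most $C/L$ in $L_2$. Hence $\mathbb E[\phi_0(X)\widetilde X]$ is within $C/L$ of $(e_1^T,0)^T$. The defect can be removed by adding a function bounded by $C/L$. For large $L$ we obtain $\phi$ with
$$\|\phi\|_\infty\le L/2,\qquad\mathbb E\phi(X)=0,\qquad\mathbb E[\phi(X)X]=e_1,\qquad\mathbb E\phi(X)^2\le[\Sigma^{-1}]_{11}+C/L.$$
Take $w_i=\phi(X_i)-N^{-1}\sum_{i'}\phi(X_{i'})$. By sub-Gaussian concentration, the left side of the first constraint in (2.4) is at most $CL\sqrt{\ell/n}$ with probability tending to one. So $w$ is feasible for $L\ge L_0$, and the law of large numbers bounds $\widehat V$.

For fixed $(\beta,b)\in\mathcal N$, Lipschitz continuity gives
$$\mathbb P(|Y-X^T\beta-b_k|\le\sqrt r)=2\sqrt r\,f(b_k^*)+O(r).$$
By (A.5), the empirical frequencies on $\mathcal D_1$ differ from these probabilities by $O_P(r)$, uniformly. Lemma 5.1 and division by $2\sqrt r$ finish the proof. □

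## B Proof of Results in Section 4

The case $Kr<1$ of Theorem 4.1 follows from Theorem 3.3. Assume $Kr\ge1$.

**Coverage.** At the true pair, (a) fails with probability at most $\alpha/4$, by (2.1).

Each cell count is binomial with mean $\mu\le2N/K_1$. Chernoff's bound shows that it exceeds $2\mu+t$ with probability at most $e^{-t}$. So (b) fails with probability at most $(K_1+1)\alpha/(8n)$, which is at most $\alpha/4$ and tends to zero.

For (c), condition on $\mathcal D_1$ and on all the $Z_i$. Put $d_i=Z_i^T(\beta_{-1}^*-\widehat\beta_{-1})$. The summands of $B(\beta^*,b^*)$ are the independent variables
$$T_i\{\psi(\epsilon_i+d_i)-\psi(\epsilon_i)+\psi(\lfloor\epsilon_i\rfloor_{b^*})\},$$
each bounded by 2 in absolute value. The last part has mean zero, because the cell of $\epsilon_i$ is independent of $X_i$.

The functions $F(\cdot\mid1,Z_i)$ and $F(\cdot\mid-1,Z_i)$ are monotone and both equal $\tau_k$ at $b_k^*$. So they differ by at most $1/(K+1)$ everywhere. Integration by parts bounds the absolute mean of the remaining part by
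$$\frac1K\int|\psi'(t+d_i)-\psi'(t)|\,dt\le\frac{|d_i|\,\|\psi''\|_{L_1}}{K}.$$
Hoeffding's inequality now shows that (c) fails with probability at most $\alpha/2$. This proves coverage.

**Length.** By Lemma 5.1, we may assume that $\widehat\beta$ and every $\beta$ satisfying (a) are within $C_0r$ of $\beta^*$. For large $n$ we have $K_1\ge1/r$.

Let $\mathcal J=[\widehat b_{k_0}-1/L,\ \widehat b_{k_0}+1/L]$, which contains the support of $\psi'$. For $L\ge L_0$, all conditional densities are bounded below on a fixed neighborhood of $\mathcal J$.

Write $B=B_1(\beta_1)-B_2(\beta,b)$, where $B_2=N^{-1}\sum_iT_iR_b(Y_i-X_i^T\beta)$. For $|u_1|\le C_0r$, with probability tending to one,
$$B_1'(\beta_1)\le-\frac1N\sum_i\psi'(\epsilon_i)+Cr\le-c.$$
Every accepted pair therefore satisfies
$$c|u_1|\le|B(\beta,b)|+|B(\beta^*,b^*)|+|B_2(\beta,b)|+|B_2(\beta^*,b^*)|.$$
The first two terms are $O_P(n^{-1/2}+r/K)$, by (c), (A.4) and the coverage calculation. Since $r/K_1\le r/K+Cn^{-1/2}$, it suffices to prove
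$$\sup|B_2(\beta,b)|=O_P(r/K_1+n^{-1/2}), \tag{B.1}$$
where the supremum is over pairs satisfying (a) and (b).

Call the length of the intersection of a cell with $\mathcal J$ its *width*. On each cell, $0\le R_b\le C\times\text{width}$. By (b), each cell has empirical mass at most $C/K_1$. Call a cell *wide* if its width exceeds $C_1/K_1$, for a large constant $C_1$, and *narrow* otherwise.

*Wide cells.* Suppose there are $j$ of them, with total width $d$, so that $j/K_1\le d/C_1$. The residual $Y-X^T\beta$ has density at least $c$ on $\mathcal J$.

The events that a residual lies in a union of $j$ intervals have at most $\exp\{C(s\ell+j\log n)\}$ traces. Apply the second inequality in (A.5), with a union bound over $j\le K_1+1$. This gives
$$cd\le Cj/K_1+C(r^2+j\log n/n)\le Cd/C_1+Cr^2.$$
Hence $d\le Cr^2$ for large $C_1$. The wide cells contribute at most $Cr^2/K_1$ to $|B_2|$.

*Narrow cells.* Outside $\mathcal J$, the function $R_b$ is nonzero on at most one cell. If that cell is narrow, it contributes at most $C/K_1^2\le Cr/K_1$. It remains to treat the restriction $R$ of $R_b$ to the narrow cells within $\mathcal J$. It satisfies $|R|\le C/K_1$.

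Near $\mathcal J$, consecutive true quantiles are within $C/K$ of each other. Rolle's theorem and Lipschitz continuity then give $|f(t\mid1,z)-f(t\mid-1,z)|\le C/K$ on $\mathcal J$. For fixed $(\beta,b)$, randomization yields
$$|\mathbb E\,TR(\epsilon-X^Tu)|=\Big|\int_{\mathcal J}R(t)\,\mathbb E[Tf(t+X^Tu\mid X)]\,dt\Big|\le\frac C{K_1}\Big(\frac1K+r\Big)\le\frac{Cr}{K_1}.$$

On the sample, the residuals can be assigned to cells and to $\mathcal J$, and the cells marked as narrow or wide, in at most $\exp\{C(s\ell+K_1\log n)\}$ ways. Given these choices, the values $R(Y_i-X_i^T\beta)$ are Lipschitz in $X_i^T\beta$ and in the numbers $\psi(b_k)$. Discretize the coordinates of $\beta$ and these numbers at mesh $n^{-3}$. This preserves the order of the logarithmic count, and changes the sample averages by $O(1/n)$ in expectation.

Symmetrization and Hoeffding's maximal inequality now bound the expected uniform deviation from the mean by
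$$\frac C{K_1}\sqrt{\frac{s\ell+K_1\log n}{n}}+\frac Cn.$$
If $K_1\ge\log n$, this is at most $C(r/K_1+n^{-1/2})$. Otherwise $r\ge1/\log n$, so $s\ell\ge K_1\log n$ for large $n$, and the same bound holds. This proves (B.1) and Theorem 4.1. □
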